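# Minimax Rates and Oracle Complexity of Learning under Temporal Distribution Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary classification from $n$ independent examples whose distribution changes over time, when the classifier is judged on the latest distribution only. We determine the minimax excess risk, up to one logarithm, under *every* convex assumption on how excess risks and disagreement probabilities evolve. The risk is the value of an explicit convex program, and one empirical risk minimization (ERM) with signed weights attains it. We deduce the rates for drift of any order of smoothness at any noise level, and give an algorithm that attains them adaptively. These rates show a limit to extrapolation: with a noiseless present and exactly linear drift, the risk for VC dimension $d$ is $\tilde O(d/n)$ if only the covariates or only the labels move, but $\tilde\Theta(\sqrt{d/n})$ if both do. Finally, we determine the computational price of adaptation. Coming within a factor $\rho$ of the best sliding-window bound takes $\Theta\big(\rho^{-2}\log n+\log(\log n/\log\rho)\big)$ ERM calls.

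## 1 Introduction

Training data are usually collected over a period in which the world keeps changing. Old examples are plentiful but may mislead, while recent examples are relevant but few. A learner has to decide how much the past says about the present.

Concretely, we observe independent examples $Z_t=(X_t,Y_t)\sim P_t$ for $t=n,\dots,1$, where $t=1$ is the latest time. Given a class $\mathcal H$ of VC dimension $d$, we seek a classifier whose risk under $P_1$ is close to the best in $\mathcal H$.

The classical method runs ERM on a sliding window. If consecutive distributions are $\Delta$-close, the optimal excess risk is of order $(d\Delta)^{1/3}$ in general and $\sqrt{d\Delta}$ without noise (Barve and Long, 1997; Long, 1999). Mazzetto and Upfal (2023) showed how to choose the window from the data with $O(\log n)$ ERM calls.

The past can also be informative without being close to the present. Baby, Tang, Nguyen, Wang and Pyati (2025) pursued this idea by bounding the excess risk through the wavelet coefficients of the loss sequences. They argued that higher-order wavelets can exploit trends that windows miss. Their learner also performs a single minimization, of a soft-thresholded loss. This raises two questions. How much is a given temporal structure worth to the best possible learner? And how many ordinary ERM calls does adaptation require?

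Our contributions are as follows.

- We characterize the minimax excess risk for every convex drift model, and show that a single weighted ERM attains it (Theorem 2). The bounds match up to one logarithm. They match up to constants if the model restricts only the losses, as wavelet-coefficient bounds do.
- We compute the rates for all orders of smoothness and all noise levels (Theorem 4). They contain a term that no amount of smoothness removes (Corollary 5).
- We give one algorithm that attains all of these rates without knowing the parameters. It denoises differences of losses, and satisfies an instance-wise bound (Theorem 6).
- We determine, up to constants, the number of ERM calls needed to adapt to unknown drift (Theorem 7). A constant-factor loss takes $\Theta(\log n)$ calls, and a $\log n$ factor takes $\Theta(\log\log n)$ calls. A bounded number of calls forces a polynomial loss.

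Section 2 treats general drift models, Section 3 smooth drift, Section 4 adaptation, and Section 5 oracle complexity. Related work is discussed in Appendix A and preliminaries are in Appendix B. The remaining appendices contain the proofs.

## 2 Learning Under Structured Temporal Distribution Shift

Labels lie in $\{\pm1\}$. Write $\ell_t(h)=\mathbb 1\{h(X_t)\ne Y_t\}$, $\ell(h)=(\ell_t(h))_{t\le n}$ and $L_t(h)=\mathbb E\,\ell_t(h)$. The excess risk of a classifier $f$ is $L_1(f)-\inf_{\mathcal H}L_1$. We assume $1\le d\le n$ and the usual measurability conditions. Fix $\delta\in(0,1/20]$ and put
$$\Gamma=d\log(2en/d)+\log(4n^2/\delta)=O\big(d\log(en/d)+\log(1/\delta)\big).$$
Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

The *profile* of $h$ relative to $h^*\in\mathcal H$ is the pair of sequences
$$a_t(h)=L_t(h)-L_t(h^*),\qquad m_t(h)=P_t\big(h(X)\ne h^*(X)\big).$$

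**Definition 1.** A *drift model* is a closed convex set $\mathcal K$, containing $0$, of pairs $(a,m)\in\mathbb R^n\times\mathbb R^n$ with $|a_t|\le m_t\le1$ and $a_1\ge0$. The sequence $(P_t)$ *obeys* $\mathcal K$ if, for some $h^*\in\mathcal H$, the profile of every $h\in\mathcal H$ lies in $\mathcal K$. The *minimax risk* $\varepsilon^*(\mathcal H,\mathcal K)$ is the infimum of all $\varepsilon$ for which some learner, possibly randomized and improper, has excess risk at most $\varepsilon$ with probability $1-\delta$ on every such sequence.

Since $a_1\ge0$, the hypothesis $h^*$ is optimal at time $1$, and $a_1(h)$ is the excess risk of $h$. Any combination of the following conditions defines a drift model:

- a bound on any seminorm of $a$ or $m$, such as a speed limit or a Hölder, Sobolev or total-variation bound;
- bounds $|(Wa)_i|\le c_i$ on the coefficients in any wavelet basis $W$;
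- seasonality, or a monotone trend;
- a Bernstein noise condition $m_t\le Ba_t^\beta$ with $\beta\in[0,1]$, at one time or at many;
- transfer-exponent conditions $a_t\ge c\,a_1^{p_t}$ with $p_t\ge1$.

With the convention $0/0=0$, define
$$I(a,m)=\sum_{t=1}^n\frac{a_t^2}{m_t},\qquad \omega(D)=\omega_{\mathcal K}(D)=\max\{a_1:(a,m)\in\mathcal K,\ I(a,m)\le D\}.$$
The quantity $I$ measures the total evidence in the sample for comparing $h$ with $h^*$. Thus $\omega(D)$ is the largest present excess risk that the model can hide behind $D$ units of evidence. It is the value of a convex program that does not involve $\mathcal H$.

### 2.1 Algorithm

> **Algorithm 1 (Minimax-weighted ERM).** Input: a model $\mathcal K$ and $D>0$.
> 1. Choose $w\in[-1,1]^n$ maximizing the concave function
> $$w\mapsto\min_{(a,m)\in\mathcal K}\Big\{\sum_t(2w_ta_t-w_t^2m_t)-\frac{Da_1}{\omega(D)}\Big\}.$$
> If $\omega(D)=0$, take $w=0$.
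> 2. Return $\hat h\in\arg\min_{h\in\mathcal H}\langle w,\ell(h)\rangle$.

The weights do not depend on the data. A negative weight amounts to flipping a label, so step 2 is one ordinary weighted ERM.

### 2.2 Analysis

Call $x_0$ a *neutral point* if all hypotheses agree on it. One can be adjoined to any class without changing its VC dimension. A lower bound needs some condition of this kind, because otherwise there may be no sequence that obeys $\mathcal K$.

**Theorem 2.** Let $\mathcal K$ be any drift model.

1. On every sequence obeying $\mathcal K$, Algorithm 1 with $D=\Gamma$ has excess risk at most $256\,\omega(\Gamma)$ with probability $1-\delta$.
2. If $\mathcal H$ has a neutral point, then $\varepsilon^*(\mathcal H,\mathcal K)\ge c\,\omega(d+\log(1/\delta))$.
3. Suppose that $\mathcal K$ restricts only the losses, meaning that $(a,m)\in\mathcal K$ implies $(a,\mathbf 1)\in\mathcal K$. Then Algorithm 1 with $D=d+\log(1/\delta)$ has excess risk at most $C\omega(D)$ with probability $1-\delta$.

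We have $\omega(sD)\le s\,\omega(D)$ for $s\ge1$, so parts 1 and 2 differ by a factor $O(\log(en/d))$. No formula that depends on $\mathcal H$ only through $d$ can close this gap. Even for i.i.d. data with bounded noise, the logarithm is present for some classes and absent for others (Massart and Nédélec, 2006).

As an example, take an orthonormal matrix $W$ and the model $|(Wa)_i|\le c_i$. Since $\|Wa\|_2^2\le I(a,m)$, we get $\omega(D)\le\sum_i|W_{i,1}|\min\{c_i,\sqrt D\}$. This has the form of the bound of Baby et al. (2025). Parts 2 and 3 identify $\omega(D)$ itself as the minimax rate.

The model need only be known up to a nested family, such as balls of unknown radius.

**Corollary 3.** Let $\mathcal K_1\supseteq\dots\supseteq\mathcal K_J$ be drift models, with $J\le n$. There is one learner that, for every $j$ and every sequence obeying $\mathcal K_j$, has excess risk at most $512\,\omega_{\mathcal K_j}(\Gamma)$ with probability $1-\delta$.

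## 3 Effect of Smoothness and Noise on the Excess Risk

We now quantify the value of a smooth trend. Fix $\alpha>0$, $\Delta,\nu\ge0$, $\beta\in[0,1]$ and $B\ge1$. Let $\mathcal K_{\rm sm}$ be the model defined by three conditions.

- *Smooth losses.* Some polynomial $\pi$ of degree less than $\lceil\alpha\rceil$ satisfies $|a_t-\pi(t)|\le\Delta(t-1)^\alpha$ for all $t$.
- *Low noise at present.* $m_1\le Ba_1^\beta$, where $0^0=1$.
- *Covariate speed.* $m_t\le m_1+\nu(t-1)$ for all $t$.

The case $\beta=0$ is agnostic learning, and $\beta=1$ includes the noiseless case. Tsybakov noise gives the values in between. The third condition holds if the law of $X_t$ moves by at most $\nu$ per step in total variation. Define
$$\varphi_\beta(D)=\Big(\frac Dn\Big)^{\frac1{2-\beta}}+(\Delta D^\alpha)^{\frac1{1+(2-\beta)\alpha}},\qquad \Phi(D,\nu)=\min\big\{1,\ \varphi_\beta(D)+\sqrt{D\nu},\ \varphi_0(D)\big\}.$$

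**Theorem 4.** If $\mathcal H$ has a neutral point, then for every integer $k\ge\alpha$,
$$c_\alpha\,\Phi\Big(d,\frac{\nu}{\log(en)}\Big)\ \le\ \varepsilon^*(\mathcal H,\mathcal K_{\rm sm})\ \le\ C_{k,B}\,\Phi(\Gamma,\nu).$$
The upper bound holds for every $\mathcal H$. It is attained by Algorithm 2 below, which is given $k$ but none of $\alpha,\Delta,\beta,B,\nu$.

For fixed $\delta$, the two sides differ by a factor $O(\log n)$. For $\alpha=1$ and $\nu=\Delta$, we recover the rates $(d\Delta)^{1/3}$ and $\sqrt{d\Delta}$ up to logarithms.

The new feature is the term $\sqrt{d\nu}$, which does not depend on $\alpha$. For a distribution that changes smoothly by a constant amount over the whole record, $\Delta=n^{-\alpha}$. The risk is then $(d/n)^p$ up to logarithms, where
$$p=\frac{\alpha}{1+(2-\beta)\alpha}\quad\text{if }\nu=0,\qquad\quad p=\min\Big\{\frac12,\ \frac{\alpha}{1+(2-\beta)\alpha}\Big\}\quad\text{if }\nu=\frac1n.$$
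So when the covariates move, smoothness helps only up to order $1/\beta$. A filter can cancel the bias of old examples, but it cannot cancel their extra variance. The effect already appears in the simplest case.

**Corollary 5.** Let $\mathcal H$ have a neutral point. Consider the sequences in which $P_t$ is an affine function of $t$ and some $h^*\in\mathcal H$ has $L_1(h^*)=0$. Their minimax risk lies between $c\sqrt{d/(n\log(en))}$ and $C\sqrt{\Gamma/n}$. It is at most $C\Gamma/n$ if, in addition, either the law of $X_t$ is constant or $L_t(h^*)=0$ for all $t$.

## 4 Adaptive Learning Under Temporal Distribution Shift

Fast rates arise because the difference between two similar classifiers has small variance. We therefore denoise the loss difference of each pair of hypotheses, and let each pair choose its own time scale.

> **Algorithm 2 (Pairwise denoising).** Input: filters $w^1,\dots,w^J\in\mathbb R^n$, with $J\le n$.
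> 1. For each pair $h,g\in\mathcal H$, put $\xi=\ell(h)-\ell(g)$ and compute
> $$A_j=\langle w^j,\xi\rangle,\qquad s_j=5\Big(\Gamma\sum_t(w^j_t\xi_t)^2\Big)^{1/2}+5\Gamma\|w^j\|_\infty .$$
> 2. Let $\hat\jmath$ be the first minimizer of $\mathrm{crit}_j=\max\{s_j,\ \max_{i\le j}(|A_i-A_j|-s_i)\}$. Set $\hat A(h,g)=A_{\hat\jmath}$.
> 3. Return $\hat h\in\arg\min_h\max_g\hat A(h,g)$.

**Theorem 6.** Let $(P_t)$ be arbitrary, and let $h^*$ minimize $L_1$ over $\mathcal H$. Put
$$E(h)=45\min_{j\le J}\Big\{\max_{i\le j}|\langle w^i,a(h)\rangle-a_1(h)|+\Big(\Gamma\sum_t(w_t^j)^2m_t(h)\Big)^{1/2}+\Gamma\|w^j\|_\infty\Big\}.$$
With probability $1-\delta$, Algorithm 2 has excess risk at most $3\sup_{h\in\mathcal H}\{2E(h)-a_1(h)\}$.

A hypothesis contributes to this bound only if its estimation error is comparable to its own excess risk. For a wavelet system, one takes $w^j$ to be the reconstruction at time $1$ with the finest $j-1$ levels removed. The first term of $E(h)$ is then at most the sum of $|W_{i,1}|\,|(Wa(h))_i|$ over the removed coefficients. Theorem 4 uses the polynomial filters of Appendix E.

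## 5 Optimal Number of ERM Calls for Adaptation

When the model is known, one ERM call suffices by Theorem 2. We now count the calls needed when it is unknown. Our benchmark is that of Mazzetto and Upfal (2023):
$$U=\min_{r\le n}\Big\{\mathrm{disc}(r)+\sqrt{d/r}\Big\},\qquad \mathrm{disc}(r)=\max_{t\le r}\sup_{h\in\mathcal H}|L_t(h)-L_1(h)|.$$

In a *call*, the learner submits finitely many labelled points with real weights, and receives a minimizer in $\mathcal H$ of the weighted error. The points need not come from the sample. The learner knows the domain, $n$ and $d$, but accesses $\mathcal H$ only through calls. It may evaluate returned hypotheses anywhere, use unlimited computation, and output any classifier.

The learner is *$\rho$-competitive* if its excess risk is at most $\rho U$ with probability $2/3$, for every domain, every class of VC dimension at most $d$, every tie-breaking rule and every $(P_t)$. Let $Q(n,d,\rho)$ be the least worst-case number of calls made by such a learner.

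**Theorem 7.** There is a constant $C$ such that, for $C\log n\le d\le n^{1/10}$ and $C\le\rho\le n^{1/50}$,
$$Q(n,d,\rho)=\Theta\Big(\frac{\log n}{\rho^2}+\log\frac{\log n}{\log\rho}\Big).$$

The upper bound tests many time scales at once, using a random combination of Haar-type wavelets. Below, $C_1$ is a large absolute constant.

> **Algorithm 3 (Wavelet group testing).** Input: an integer $b\ge2$ and a power of two $G$.
> 1. Let $J=\lfloor\log_b(n/d)\rfloor$ and $r_j=db^j$. Let $e^j$ put weight $1/r_j$ on each $t\le r_j$, and set $\psi^j=b^{j/2}(e^{j+1}-e^j)$ for $0\le j<J$.
> 2. To *test* an interval $S$ of indices, draw fresh independent $\gamma_j$ uniformly from $[-1,1]$ and put $w=\sum_{j\in S}\gamma_j\psi^j$. Compute $\max_h|\langle w,\ell(h)\rangle|$ with two calls. Accept if it is at most $C_1\sqrt{|S|}$.
> 3. Cut $\{0,\dots,J-1\}$ into consecutive groups of size $G$, the last possibly shorter, and test them in increasing order. If all are accepted, set $\hat\jmath=J$.
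> 4. Otherwise let $S$ be the first rejected group. While $|S|>1$, test the lower half of $S$. Keep that half if it is rejected, and keep the upper half if not. Let $\hat\jmath$ be the remaining index.
> 5. Return the ERM on the latest $r_{\hat\jmath}$ examples.

**Comparison with earlier algorithms.** For constant $\rho$, Theorem 7 shows that the $O(\log n)$ calls of Mazzetto and Upfal are necessary. For $\rho=\log n$, exponentially fewer calls suffice. With $q$ calls, the ratio is at least $n^{\exp(-O(q))}$.

This does not contradict the single minimization of Baby et al. (2025), whose objective is a nonlinear function of the losses. It does show that a polylogarithmic ratio such as theirs cannot be obtained from $o(\log\log n)$ ordinary ERM calls.

## 6 Conclusion, Limitations and Future Work

One convex program determines what any convex assumption on the drift is worth for classification, and weighted ERM realizes that value. For smooth drift, adaptation costs at most a logarithm in risk. For the sliding-window benchmark, we determined the order of its cost in ERM calls.

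Several questions remain. We do not identify, class by class, the logarithm between parts 1 and 2 of Theorem 2. We do not characterize adaptation over arbitrary non-nested families of models. Algorithm 2 is not oracle-efficient, and the number of calls needed for adaptive fast rates is open. All of our results assume independent examples, and we report no experiments.

## Appendix A: Related Work

**Learning Under Drift.** Mohri and Muñoz Medina (2012) measured drift by the discrepancy of losses. Adaptive windows were developed by Hanneke, Kanade and Yang (2015), Mazzetto and Upfal (2023), and Huang and Wang (2023). These works rely on the recent past being close to the present. Freund and Mansour (1997) used weights to cancel a linear trend, and Baby et al. (2025) gave upper bounds for general wavelets. Brock and Nagler (2026a,b) prove fast-rate upper bounds for weighted ERM, and list the data-driven choice of weights as a further question.

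**Transfer Learning.** Hanneke and Kpotufe (2022) found minimax rates for multiple sources under transfer-exponent and Bernstein conditions. For exponents at least one, these conditions form a drift model in our sense. Corollary 3 uses their device of intersecting confidence sets along a ranking.

**Moduli of Continuity.** For a scalar linear functional over a convex set, the minimax risk is governed by a modulus of continuity and is nearly attained by affine estimators (Donoho and Liu, 1991; Donoho, 1994; Juditsky and Nemirovski, 2009). We borrow this duality. Theorem 2 shows that it governs the learning of a whole VC class, with one weight vector serving every hypothesis.

**Techniques.** Algorithm 2 combines a selection rule in the style of Goldenshluger and Lepski (2011) with a min–max comparison in the style of Birgé (2006). Han, Huang and Wang (2024) compare pairs of models using variance-adaptive windows. Lemma 9 is an offset symmetrization, as in Liang, Rakhlin and Sridharan (2015). Lemma 11 is a variant of a known property of random polytopes (Giannopoulos and Hartzoulaki, 2002). Hazan and Koren (2016) prove lower bounds for optimization oracles in online learning.

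## Appendix B: Preliminaries

**Lemma 8.** For fixed $w\in\mathbb R^n$ and $\eta\in(0,1)$, with probability $1-\eta$,
$$\sup_h\Big|\sum_tw_t(\ell_t(h)-L_t(h))\Big|\le C\|w\|_2\sqrt{d+\log(1/\eta)}.$$

This is standard. Symmetrize, and apply Dudley's entropy bound with the covering estimate of Haussler (1995) for the measure that gives $Z_t$ mass $w_t^2/\|w\|_2^2$. Then apply McDiarmid's inequality.

**Lemma 9.** Let $\mathcal G$ be a class of $[-1,1]$-valued functions with at most $S$ restrictions to any $2n$ points. Fix $u\in\mathbb R^n$ and $\lambda>0$. With probability $1-\eta$, every $g\in\mathcal G$ satisfies
$$\Big|\sum_tu_t(g(Z_t)-P_tg)\Big|\le\lambda\sum_tu_t^2\big(g(Z_t)^2+P_tg^2\big)+\frac{\log(2S/\eta)}\lambda .$$

*Proof.* Let $(Z'_t)$ be an independent copy of the sample. Write $g_t=g(Z_t)$ and $g_t'=g(Z_t')$, and let $\epsilon_t$ be independent uniform signs. By Jensen's inequality, and by swapping $Z_t$ with $Z_t'$ at random,
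$$\mathbb E\sup_g e^{\lambda\sum u_t(g_t-P_tg)-\lambda^2\sum u_t^2(g_t^2+P_tg^2)}\le\mathbb E\sup_ge^{\lambda\sum\epsilon_tu_t(g_t-g_t')-\lambda^2\sum u_t^2(g_t^2+g_t'^2)}.$$
Given both samples, bound the supremum by a sum of at most $S$ terms. Each term has mean at most $1$, because $(g_t-g_t')^2/2\le g_t^2+g_t'^2$. Apply Markov's inequality for $u$ and for $-u$. ∎

Fix $h^*$ and put $\xi(h)=\ell(h)-\ell(h^*)$. Then $\mathbb E\,\xi_t(h)=a_t(h)$ and $\mathbb E\,\xi_t(h)^2=m_t(h)$. Given $w$ and $h$, write $V=\sum_tw_t^2m_t(h)$ and $\hat V=\sum_tw_t^2\xi_t(h)^2$.

**Lemma 10.** Fix at most $n$ vectors $w$. With probability $1-\delta$, for each of them and every $h\in\mathcal H$,
$$|\langle w,\xi(h)-a(h)\rangle|\le5\Big(\sqrt{\Gamma\hat V}+\Gamma\|w\|_\infty\Big)\le15\Big(\sqrt{\Gamma V}+\Gamma\|w\|_\infty\Big).$$

*Proof.* Normalize so that $\|w\|_\infty=1$. We use Lemma 9 at most $n+1$ times per vector, with $\eta=\delta/(2n^2)$. By Sauer's lemma we may take $S=(2en/d)^d$, so that $\log(2S/\eta)=\Gamma$.

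Applying it to $\xi^2$ with $u_t=w_t^2$ and $\lambda=1/2$ gives $|\hat V-V|\le(\hat V+V)/2+2\Gamma$. Hence $V\le3\hat V+4\Gamma$ and $\hat V\le3V+4\Gamma$. The latter gives the second inequality.

Next apply it to $\xi$ with $u=w$ and $\lambda=1/i$, for each $i\le n$. The index $i=\max\{1,\lceil((\hat V+V)/\Gamma)^{1/2}\rceil\}$ is at most $n$. It bounds the deviation by $2\sqrt{\Gamma(\hat V+V)}+\Gamma\le4\sqrt{\Gamma\hat V}+5\Gamma$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 3

The function $I$ is positively homogeneous, and $\mathcal K$ is closed under scaling by numbers in $[0,1]$. Hence $\omega(sD)\le s\omega(D)$ for $s\ge1$, and
$$a_1\le\omega(D)\big(1+I(a,m)/D\big)\quad\text{on }\mathcal K.\tag{1}$$
If $\omega(D)=0$, then every hypothesis is optimal and there is nothing to prove. Assume $\omega(D)>0$.

**The weights.** Since $|a_t|\le m_t$,
$$I(a,m)=\max_{w\in[-1,1]^n}\sum_t(2w_ta_t-w_t^2m_t).$$
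The expression in step 1 of Algorithm 1 is continuous, concave in $w$ and affine in $(a,m)$. Both domains are compact and convex. By the minimax theorem, its max–min value equals $\min_{\mathcal K}\{I(a,m)-Da_1/\omega(D)\}$, which is at least $-D$ by (1). So the chosen weights satisfy
$$\langle w,a\rangle-\frac12\sum_tw_t^2m_t\ \ge\ \frac D2\Big(\frac{a_1}{\omega(D)}-1\Big)\quad\text{on }\mathcal K.\tag{2}$$

**Part 1.** We have $15\sqrt{\Gamma V}+15\Gamma\le V/2+127.5\,\Gamma$. By Lemma 10 and (2), with probability $1-\delta$ every $h$ satisfies
$$\langle w,\ell(h)-\ell(h^*)\rangle\ \ge\ \frac{\Gamma a_1(h)}{2\omega(\Gamma)}-128\,\Gamma.\tag{3}$$
The left side is nonpositive at $\hat h$, which proves part 1.

**Part 3.** Applying (2) to $(0,\mathbf 1)$ gives $\|w\|_2^2\le D$. Lemma 8 and the optimality of $\hat h$ then give $\langle w,a(\hat h)\rangle\le CD$ with probability $1-\delta$. Now (2) gives $a_1(\hat h)\le(2C+1)\omega(D)$.

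**Part 2.** Let $(a,m)\in\mathcal K$ have $I(a,m)\le D$. Let $x_1,\dots,x_N$ be shattered by $\mathcal H$. For $\tau\in\{\pm1\}^N$, define
$$P_t^\tau(x_i,y)=\frac{m_t+y\tau_ia_t}{16N},\tag{4}$$
and put the remaining mass $1-m_t/8$ on the neutral point with its common label.

Take $h^*$ with $h^*(x_i)=\tau_i$ for all $i$. A hypothesis that differs from $h^*$ at $j$ of these points has profile $\frac j{8N}(a,m)\in\mathcal K$, so the sequence obeys $\mathcal K$. Any classifier that disagrees with $\tau$ on a fraction $F$ of the points has excess risk at least $Fa_1/8$.

Suppose $\tau$ and $\tau'$ differ in one coordinate. The Hellinger affinity of $P_t^\tau$ and $P_t^{\tau'}$ is
$$1-\frac{m_t-\sqrt{m_t^2-a_t^2}}{8N}\ \ge\ 1-\frac{a_t^2}{8Nm_t}\ \ge\ \exp\Big(-\frac{a_t^2}{4Nm_t}\Big).$$
So the two laws of the whole sample have affinity at least $e^{-D/(4N)}$. By Le Cam's inequality, every test between them has average error at least a quarter of the squared affinity. For uniform $\tau$, every learner therefore has $\mathbb EF\ge\frac14e^{-D/(2N)}$. We use this twice.

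- With $N=D=d$, we get $\mathbb EF\ge0.15$, so $\Pr(F\ge0.05)\ge0.1>\delta$. Hence $\varepsilon^*\ge a_1/160$.
- With $N=1$ and $D=\log(1/\delta)$, we get $\Pr(F=1)\ge\sqrt\delta/4>\delta$. Hence $\varepsilon^*\ge a_1/8$.

Maximize over $(a,m)$ in each case, and use $\omega(D+D')\le2\max\{\omega(D),\omega(D')\}$. ∎

**Proof of Corollary 3.** Let $w^i$ be the weights for $\mathcal K_i$ with $D=\Gamma$. Let $\mathcal H_i$ be the set of hypotheses whose $w^i$-weighted loss is within $128\Gamma$ of the minimum. Return any member of the longest nonempty intersection $\mathcal H_1\cap\dots\cap\mathcal H_i$.

Suppose the sequence obeys $\mathcal K_j$, where we may assume $\omega_{\mathcal K_j}(\Gamma)>0$. On the event of Lemma 10, inequality (3) holds for every $i\le j$. Thus $h^*\in\mathcal H_1\cap\dots\cap\mathcal H_j$, so the output lies in $\mathcal H_j$. Applying (3) for $\mathcal K_j$ gives the bound. ∎

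## Appendix D: Proof of Theorem 6

Work on the event of Lemma 10, and consider the pair $(h,h^*)$. Put $\mathrm{bias}_j=\max_{i\le j}|\langle w^i,a\rangle-a_1|$. Then $|A_j-a_1|\le\mathrm{bias}_j+s_j$ for all $j$, and hence $\mathrm{crit}_j\le2\,\mathrm{bias}_j+s_j$.

Fix $j$. If $\hat\jmath\le j$, then
$$|A_{\hat\jmath}-a_1|\le\mathrm{bias}_j+s_{\hat\jmath}\le\mathrm{bias}_j+\mathrm{crit}_j.$$
If $\hat\jmath>j$, then $|A_{\hat\jmath}-A_j|\le\mathrm{crit}_{\hat\jmath}+s_j\le\mathrm{crit}_j+s_j$. In both cases $|A_{\hat\jmath}-a_1|\le3(\mathrm{bias}_j+s_j)$. The second inequality of Lemma 10 now gives
$$|\hat A(h,h^*)-a_1(h)|\le E(h)\quad\text{for all }h.$$

Let $\bar E=\sup_h\{2E(h)-a_1(h)\}$. Since $\hat A$ is antisymmetric,
$$a_1(\hat h)-E(\hat h)\le\hat A(\hat h,h^*)\le\max_g\hat A(h^*,g)\le\sup_g\{E(g)-a_1(g)\}\le\bar E.$$
Also $E(\hat h)\le(\bar E+a_1(\hat h))/2$. Together these give $a_1(\hat h)\le3\bar E$. ∎

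## Appendix E: Proofs of Theorem 4 and Corollary 5

**Filters.** For $r<k$, let $w^r$ be the unit mass at $t=1$. For $k\le r\le n$, put $s=\lfloor r/k\rfloor$. For each $i\le s$, take the Lagrange weights that extrapolate from the nodes $i,i+s,\dots,i+(k-1)s$ to $t=1$. Let $w^r$ be the average of these $s$ vectors, which have disjoint supports.

After rescaling, each vector extrapolates from $0,\dots,k-1$ to a point of $(-1,0]$. Its entries are bounded in absolute value by their values at $-1$, namely $\binom k1,\dots,\binom kk$. Thus $w^r$ is supported on $\{1,\dots,r\}$ and reproduces the value at $1$ of every polynomial of degree less than $k$. Moreover,
$$\|w^r\|_1\le2^k,\qquad\|w^r\|_\infty\le k2^{k+1}/r.$$

**Upper bound.** Run Algorithm 2 with $w^1,\dots,w^n$. The smoothness condition forces $\pi(1)=a_1$. Hence, for every $r\le n$,
$$E(h)\le C_k\Big[\Delta(r-1)^\alpha+\sqrt{\frac\Gamma r\min\{1,\ Ba_1(h)^\beta+\nu r\}}+\frac\Gamma r\Big].$$
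For $x,y\ge0$ we have $yx^{\beta/2}-x\le y^{2/(2-\beta)}$. Theorem 6 therefore bounds the excess risk by
$$C_{k,B}\big[\Delta(r-1)^\alpha+(\Gamma/r)^{1/(2-\beta)}+\sqrt{\Gamma\nu}\big].$$
The term $\Gamma/r$ was absorbed because the excess risk is at most $1$. Take
$$r=\min\big\{n,\ \lceil(\Gamma/\Delta^{2-\beta})^{1/(1+(2-\beta)\alpha)}\rceil\big\},$$
with $r=n$ if $\Delta=0$. This gives $C_{k,B}(\varphi_\beta(\Gamma)+\sqrt{\Gamma\nu})$. Bounding the minimum under the square root by $1$ instead, and choosing $r$ as for $\beta=0$, gives $C_k\varphi_0(\Gamma)$.

**Lower bound.** Now let $k=\lceil\alpha\rceil$. For $\varepsilon\in(0,1]$, put $r=(2^k\varepsilon/\Delta)^{1/\alpha}\in(0,\infty]$ and
$$a_t=\varepsilon\Big(1-\frac{t-1}r\Big)_+^k,\qquad m_t=\min\{1,\ \varepsilon^\beta+\nu(t-1)\}.$$
The polynomial $(1-u)^k-(-u)^k$ has degree less than $k$. It differs from $(1-u)_+^k$ by $u^k$ in absolute value on $[0,1]$, and by at most $2^ku^{k-1}$ for $u\ge1$. Both are at most $2^ku^\alpha$, so $(a,m)\in\mathcal K_{\rm sm}$.

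The sequence $a$ has $n'\le\min\{n,r+1\}$ nonzero entries. Let $\beta'\in\{0,\beta\}$. If $\varepsilon\le\varphi_{\beta'}(d)/2$, then $\varepsilon$ is at most one of the two terms of $\varphi_{\beta'}(d)$. In either case,
$$\varepsilon^{2-\beta'}n'\le1+2^{k/\alpha}d.$$
We use two estimates of $I$. The second holds for $\nu>0$ and follows from $1/m_t\le1+1/(\nu(t-1))$ for $t\ge2$:
$$I\le\varepsilon^{2-\beta}n',\qquad I\le1+\varepsilon^2n'+\frac{\varepsilon^2\log(en)}\nu .$$
Hence $I\le C_\alpha d$ for each of the choices
$$\varepsilon=\min\{1,\ \varphi_\beta(d)/2\},\qquad\varepsilon=\min\big\{1,\ \sqrt{d\nu/\log(en)},\ \varphi_0(d)/2\big\},$$
where the second is needed only if $\nu>0$. Their sum is at least $\frac12\Phi(d,\nu/\log(en))$. So $\omega(d)\ge c_\alpha\Phi(d,\nu/\log(en))$, and part 2 of Theorem 2 finishes the proof. ∎

**Proof of Corollary 5.** For the lower bound, take
$$a_t=\varepsilon=\tfrac12\sqrt{d/(n\log(en))},\qquad m_t=\varepsilon+(t-1)/(2n).$$
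Then $I\le\varepsilon+2n\varepsilon^2\log(en)\le d$. The distributions (4) are affine in $t$, and they are noiseless at $t=1$ because $a_1=m_1$. The argument following (4) gives the lower bound $\varepsilon/160$.

The general upper bound is Theorem 4 with $\alpha=2$, $\Delta=0$ and $\beta=0$. If the law of $X_t$ is constant, use $\beta=1$ and $\nu=0$ instead.

If $L_t(h^*)=0$ for all $t$, the sequence obeys the model in which $a=m$ is affine. In that model $I=\sum_tm_t\ge na_1/2$, so $\omega(D)\le2D/n$. Theorem 2 then gives the bound. ∎

## Appendix F: Proof of Theorem 7

The hypotheses force $n$ to be large. All $o(1)$ terms below are uniform in $d$ and $\rho$.

### F.1 Upper Bound

Put $\sigma_j=\sqrt{d/r_j}=b^{-j/2}$. Let $j^*$ be the largest $j\le J$ with $\mathrm{disc}(r_j)\le\sigma_j$; it exists because $\sigma_0=1$. A window $r<br_{j^*}$ has $\sqrt{d/r}\ge\sigma_{j^*}/\sqrt b$. A window $r\ge br_{j^*}$ has $\mathrm{disc}(r)>\sigma_{j^*}/\sqrt b$. Hence $U\ge\sigma_{j^*}/\sqrt b$.

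*Tests below $j^*$ accept.* We have $\langle e^i,e^j\rangle=1/\max\{r_i,r_j\}$. So the $\psi^j$ are orthogonal, and $\|\psi^j\|_2^2\le1/d$. If $S\subseteq[0,j^*)$, then for every $h$,
$$\Big|\sum_tw_tL_t(h)\Big|\le\sum_{j<j^*}2\sigma_{j^*}/\sigma_j\le5.$$
No interval is tested twice, so we may draw the multipliers for all of the at most $J^2$ intervals in advance. Apply Lemma 8 with $\eta=1/n$ to each, and recall that $d\ge\log n$. For large $C_1$, with probability $1-o(1)$, every test of an interval $S\subseteq[0,j^*)$ accepts. By the same lemma we may also assume $\sup_h|\langle e^{j^*},\ell(h)\rangle-L_1(h)|\le C\sigma_{j^*}$.

*Tests containing the first large coefficient reject.* Let $D_j=\max_h|\langle\psi^j,\ell(h)\rangle|$. Let $j_0$ be the first $j\ge j^*$ with
$$D_j>100\,C_1\sqrt G\;2^{(j-j^*)/4},$$
and let $j_0=J$ if there is none. Condition on the data, and fix a hypothesis attaining $D_{j_0}$. By the uniform distribution of $\gamma_{j_0}$, a test of $S\ni j_0$ accepts with probability at most $C_1\sqrt{|S|}/D_{j_0}$. Only one group contains $j_0$, and the halves tested afterwards have sizes at most $G/2,G/4,\dots$. So the probability that some test containing $j_0$ accepts is at most $\frac1{100}\sum_{s\ge0}2^{-s/2}<0.04$.

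*The output.* Outside these failure events, the search maintains $\min S\le j_0$ and $\max S\ge j^*$. If every group is accepted, then $j_0=J$. In both cases $j^*\le\hat\jmath\le j_0$. Therefore
$$\sup_h|\langle e^{\hat\jmath},\ell(h)\rangle-L_1(h)|\le C\sigma_{j^*}+\sum_{j=j^*}^{\hat\jmath-1}\sigma_jD_j\le C'\sqrt G\,\sigma_{j^*}.$$
The excess risk is thus at most $C_2\sqrt{Gb}\,U$ for an absolute constant $C_2$. The number of calls is at most $2\lceil J/G\rceil+2\log_2G+1$.

If $\rho\le\log^2n$, take $b=2$ and let $G$ be the largest power of two not exceeding $\rho^2/(2C_2^2)$. This uses $O(\rho^{-2}\log n+\log\log n)$ calls, and in this range $\log\log n=O(\log(\log n/\log\rho))$.

If $\rho>\log^2n$, take $b=\lfloor\rho\rfloor$ and let $G$ be the least power of two that is at least $J$. Then $C_2\sqrt{Gb}\le\rho$, and the number of calls is $O(\log(\log n/\log\rho))$. ∎

### F.2 Lower Bound: The Common Construction

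Let the domain have $M=n^6$ points, and put $\kappa=d/20$ and $F_0=20\rho$. Classifiers are vectors in $\{\pm1\}^M$. A call is a vector $v\in\mathbb R^M$, and its answer maximizes $\langle v,h\rangle$ over $\mathcal H$. Fix a $\rho$-competitive learner making $q$ calls. We may assume $q\le\log n$.

**Lemma 11.** There is a set $\mathcal D\subseteq\{\pm1\}^M$ of at most $2^{d-1}$ *decoys* such that $\max_{h\in\mathcal D}\langle v,h\rangle\ge\langle v,u\rangle$ for all $v\in\mathbb R^M$ and all $u\in[-1,1]^M$ with $\|u\|_2^2\le\kappa$.

*Proof.* Fix $u$ and $v$, and let $A=\{x:|u_x|>1/2\}$, so that $|A|\le4\kappa$. A uniform $g\in\{\pm1\}^M$ has $v_xg_x=|v_x|$ throughout $A$ with probability at least $2^{-4\kappa}$.

Let $S=\sum_{x\notin A}v_x(g_x-u_x)$. Under the product law with means $u_x$, we have $\mathbb ES=0$ and $\mathbb ES^4\le3(\mathbb ES^2)^2$. Hölder's inequality gives $\mathbb ES_+=\frac12\mathbb E|S|\ge\sqrt{\mathbb ES^2/12}$, so $\Pr(S\ge0)\ge1/12$. The density of this law with respect to the uniform law has second moment $\prod_{x\notin A}(1+u_x^2)\le e^\kappa$. By Cauchy–Schwarz, the uniform probability of $S\ge0$ is at least $e^{-\kappa}/144$.

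So the halfspace $\{g:\langle v,g\rangle\ge\langle v,u\rangle\}$ has uniform measure at least $p=2^{-0.3d}/144$. By Sauer's lemma, halfspaces cut out at most $2^{(M+1)^2}$ subsets of the cube. With positive probability, $\lceil(M+1)^2/p\rceil$ uniform points meet all of those with measure at least $p$. This number of points is at most $2^{d-1}$, since $d\ge C\log n$. ∎

**Planting.** We will draw a random index $j^*$. It determines a window $r\in[\sqrt n,n]$ and a list of $n^{o(1)}$ *schedules* $\mu^0,\mu^1,\ldots\in[0,n^{-1/6}]^n$. The first schedule is
$$\mu_t^0=F_0\sqrt{\kappa/r}\;\mathbb 1\{t\le r\},$$
and all the others vanish for $t\le r$. Draw independent uniform *planted* classifiers $g_0,g_1,\dots$, one for each schedule. Call $g_0$ the *target*. Set
$$P_t(x,y)=\frac1{2MN_t}\prod_i\big(1+\mu_t^i\,y\,g_i(x)\big),$$
where $N_t$ is the normalizing constant.

Let $\mathcal H$ consist of the decoys and the planted classifiers. Then $|\mathcal H|\le2^d$, so its VC dimension is at most $d$. The oracle breaks ties in favour of decoys, and then lexicographically.

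For $t\le r$ we have $P_t=P_1$, so $U\le\sqrt{d/r}$. Also $L_1(f)=\frac12-\mu_1^0\langle f,g_0\rangle/(2M)$. If $\langle f,g_0\rangle\le M/2$, the excess risk of $f$ is at least $\mu_1^0/4>\rho U$. Say that the learner *finds the target* if its output has $\langle\hat f,g_0\rangle>M/2$. It must do so with probability at least $2/3$.

**An idealized law.** Each $N_t$ is an average of $M$ independent variables in $[0,e]$ with mean $1$. By Chebyshev's inequality, with probability $1-o(1)$ all of the $N_t$ are within $n^{-2}$ of $1$. On that event, the $X_t$ are distinct with probability $1-o(1)$.

On these two events, the joint probability of $j^*$, the planted classifiers and the data is at most $(1-n^{-2})^{-n}=1+o(1)$ times its value under the following law:

- The $X_t$ are uniform distinct points and the $Y_t$ are uniform signs, independently of $j^*$.
- Given these and $j^*$, all entries $g_i(x)$ are independent. The mean vector $\bar g_i$ equals $\mu_t^iY_t$ at $x=X_t$, and zero off the sample.

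So the learner finds the target with probability at least $2/3-o(1)$ under this law as well. We work under it from now on.

**The effect of one call.** If $v$ has at most $\kappa$ nonzero entries, Lemma 11 gives a decoy with the largest possible score $\|v\|_1$. Such a call is answered by a decoy, and we ignore it.

Otherwise, rescale $v$ so that its coordinatewise clipping $u$ to $[-1,1]$ has $\|u\|_2^2=\kappa$. Let $T=\{x:|v_x|>1\}$, and let $v'$ be $v$ with the entries in $T$ set to zero. Then $|T|+\|v'\|_2^2=\kappa$. Some decoy scores at least $z=\langle v,u\rangle$. Every classifier $g$ has score
$$\langle v,g\rangle=z-R(g)+\langle v',g\rangle,\qquad R(g)=\|v'\|_2^2+\sum_{x\in T}\big(|v_x|-v_xg(x)\big).\tag{5}$$

Call a planted classifier *fresh* if, given the data and $j^*$, it is independent of everything used to choose $v$. The restriction of a fresh $g$ to $T$ is within total variation $\kappa n^{-1/6}\le n^{-1/15}$ of uniform. Moreover, $R(g)\ge\kappa-\sum_{x\in T}\mathrm{sign}(v_x)g(x)$. Since $\kappa\ge(C/20)\log n$, Hoeffding's inequality gives, with probability $1-O(n^{-1/15})$,
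$$R(g)\ge0.9\kappa\quad\text{and}\quad|\langle v',g-\bar g\rangle|\le0.1\kappa.\tag{6}$$

We will run the learner against a simulated oracle that never uses the target. With probability $1-o(1)$, (6) holds for all calls and all fresh classifiers in that run. Given the data and $j^*$, its output is independent of $g_0$, so it finds the target with probability $o(1)$. If every simulated answer is also the true answer, the simulated and true runs coincide. It remains to bound the probability that they differ.

### F.3 Lower Bound: The First Term

Plant only the target. Let $r=2^{j^*}$ be uniform among the powers of two in $[\sqrt n,n]$, of which there are at least $\frac12\log n$. The simulated oracle returns the best decoy, so the simulated calls are independent of $j^*$.

Let $\bar g^{(j)}$ be the mean vector of the target when $j^*=j$. Then $\langle\bar g^{(i)},\bar g^{(j)}\rangle=F_0^2\kappa\,2^{-|i-j|/2}$, so the Gram matrix has norm at most $6F_0^2\kappa$. Hence
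$$\sum_j\langle v',\bar g^{(j)}\rangle^2\le6F_0^2\kappa^2.$$
For each call, at most $24F_0^2$ indices $j$ have $\langle v',\bar g^{(j)}\rangle\ge\kappa/2$. If $j^*$ is not among them, (5) and (6) show that the target scores less than $z$.

Therefore $2/3\le48F_0^2q/\log n+o(1)$, which gives $q\ge c\log n/\rho^2$. In particular, $q\ge1$.

### F.4 Lower Bound: The Second Term

We now add classifiers that were good in the past and mask the target. They force the learner into a binary search.

**The instance.** Let $b=\lceil100F_0^2\rceil$, and let $K$ be the largest integer with $b^{2^K}\le n^{1/20}$. Then $K\ge\log_2(\log n/\log\rho)-C$. Since $q\ge1$, it suffices to prove $q\ge K/4$ when $K\ge1$. We may assume $q\le K$. Put
$$F_i=4F_{i-1}^2,\qquad\Lambda=\lceil\log n\rceil,\qquad r_j=\lceil\sqrt n\,\rceil\,b^{j+1}\quad(-1\le j<2^K).$$
Then $F_K\le(4F_0)^{2^K}\le n^{1/40}$, $2^K\le\Lambda$ and $r_j\le n$.

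Draw $j^*$ uniformly from $\{0,\dots,2^K-1\}$ and set $r=r_{j^*}$. Number the binary digits from $K$, the leading one, down to $1$. The *level* of an index $j>j^*$ is the highest digit at which it differs from $j^*$.

For each $j>j^*$ of level $i$, plant $\Lambda^{2i}$ *masks*. Their schedule equals $F_i\sqrt{\kappa/r_j}$ for $r_{j-1}<t\le r_j$, and zero elsewhere. Give the target level $0$ and index $j^*$. There are at most $\Lambda^{2i-1}$ planted classifiers of level less than $i$, and $n^{o(1)}$ in total. All schedules are at most $n^{1/40+1/20-1/4}\le n^{-1/6}$, as required.

Let $u^j$ equal $Y_t\sqrt{\kappa/r_j}$ at $X_t$ for $r_{j-1}<t\le r_j$, and zero elsewhere. A mask of level $i$ and index $j$ has mean $F_iu^j$. The mean of the target is within Euclidean distance $F_0\sqrt{\kappa/b}\le\sqrt\kappa/10$ of $F_0u^{j^*}$. Every mean of level $i$ has norm at most $F_i\sqrt\kappa$.

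**The simulated oracle.** It discloses the digits of $j^*$ in order, and keeps them from call to call. Suppose it receives $v$, and digit $i$ is the next undisclosed one. The remaining candidates for $j^*$ form an interval with a lower and an upper half. The oracle proceeds as follows.

1. Guess that digit $i$ is $1$ if $\langle v',u^j\rangle\ge\kappa/(2F_{i-1})$ for some $j$ in the upper half. Otherwise guess $0$.
2. Disclose digit $i$ and all masks of level $i$. Abort if all $K$ digits are now disclosed.
3. If the guess was right, repeat with digit $i-1$. If it was wrong, return the best classifier among the decoys and the disclosed masks.

Given the data, the law of the disclosed masks depends only on the disclosed digits. So each guess is right with conditional probability $1/2$, and each call discloses at most two digits in expectation. By Markov's inequality, the simulation aborts with probability at most $2q/K$.

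**The simulated answers are correct.** Suppose a call ends with a wrong guess at digit $i$. The undisclosed classifiers have level less than $i$, and their indices lie in the half containing $j^*$. They are fresh, and so are the masks of level $i$.

*Case 1: the guess was $0$ and the digit is $1$.* Every undisclosed classifier has its index in the upper half, so $\langle v',\bar g\rangle\le\kappa/2+\kappa/10$. By (5) and (6), its score is at most $z-0.2\kappa$. It loses to a decoy.

*Case 2: the guess was $1$ and the digit is $0$.* At the index that triggered the guess, there are $\Lambda^{2i}$ masks with
$$\langle v',\bar g\rangle\ge F_i\kappa/(2F_{i-1})=2F_{i-1}\kappa.$$
By Cauchy–Schwarz, every undisclosed classifier has $\langle v',\bar g\rangle\le F_{i-1}\kappa$.

The value $R(g)$ depends only on the restriction of $g$ to $T$. Up to total variation $n^{-1/15+o(1)}$, these values are therefore i.i.d. across those masks and the undisclosed classifiers. There are at most $\Lambda^{2i-1}$ of the latter. So, except with probability $1/\Lambda+n^{-1/15+o(1)}$, the smallest value is attained by one of the masks. By (5) and (6), that mask strictly outscores every undisclosed classifier.

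Since $q/\Lambda\le K/\Lambda=o(1)$, the simulation aborts or gives a wrong answer with probability at most $2q/K+o(1)$. Hence $2/3\le2q/K+o(1)$, and $q\ge K/4$. Together with Section F.3, this proves the lower bound. ∎
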